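# Joint Training Forms the Reverse Circuit in Masked Diffusion Models from Structured Initializations

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-layer masked diffusion model can solve terminal-pair prediction on a star graph with a reverse circuit, which matches the destination and retrieves its predecessor. A recent stage-wise analysis shows that low risk certifies this circuit. It proves only a local decrease of the risk, and it assumes that endpoint prediction has been learned and is preserved. We prove that gradient flow on the joint masked objective drives the excess risk to zero and forms the circuit. The result holds for every graph size and output scale. The initialization fixes the content weights and orients the two answer queries, while all other positional weights are arbitrary within the symmetry class. With the queries frozen, the excess risk is $\Theta(1/t)$ for all time. With every weight trained, it still tends to zero, at the same rate over an exponentially long horizon. We also remove a factor proportional to the arm length from the circuit certificate, obtaining a constant that is optimal within a factor of two. Every greedy decoding order consequently becomes, and remains, correct.

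## 1 Introduction

Path-star graphs are a standard test of planning in language models. Choosing the correct arm at the root requires lookahead, whereas each backward step from the destination requires one edge lookup (Bachmann & Nagarajan, 2024). Masked diffusion models (MDMs) exploit this asymmetry in experiments (Trainin et al., 2026), although their success varies considerably between runs (Wang et al., 2026).

Anonymous (2026), cited below as [A26], introduced a two-layer model of this phenomenon. Its main result, Theorem 3.5, states that a predecessor route and an endpoint route each carry mass at least $1-C_2\rho$ once a staged training procedure reaches excess risk $\rho$. The procedure sets the content weights by hand, freezes them, and trains on the predecessor loss. Endpoint readiness and endpoint preservation are hypotheses.

The attainable $\rho$ in that theorem comes from a local descent lemma, which covers less than a halving of the predecessor risk. As a result, the certified predecessor-route mass is smaller than the mass already present when the stage begins (Remark 3.7). The later result of [A26] on order independence assumes that the risk vanishes. This leaves a basic question:

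*Does training on the joint masked objective actually build the reverse circuit, and how fast?*

We answer it for a class of initializations in which both routes may start with arbitrarily small mass. At large content scale, the joint flow is close to two independent systems of nested softmax choices. We prove that both systems converge globally, transfer this to finite scale, and show that the resulting low-risk state cannot stall. Our contributions are as follows.

- **Global circuit formation.** The excess risk tends to zero and the predecessor-route mass tends to one. Risk $\rho$ is reached in time $\Theta(1/\rho)$ at content scale $O(\log(1/\rho))$. The endpoint is learned together with the predecessor (Theorem 3.6).
- **A nearly optimal certificate.** We replace $C_2=16(L-2)/C_1$ by a constant $C_3\le 8/C_1$, where $C_1$ is the loss constant in (3). No constant below $4/C_1$ is valid (Proposition 3.5).
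- **Explicit instances and decoding.** We verify a two-stage procedure that starts from zero weights, and we give an initialization whose training time is $\Theta(m^2)$ on graphs with $m$ edges. Order independence then follows without a hypothesis on the trajectory.

### 1.1 Related Work

**Reverse circuits.** The closest work is [A26]. We take from it the model, the task, the symmetry reduction, the content initialization, and the idea of certifying routes by comparing arms. Huang et al. (2026) show that multi-token prediction learns a reverse circuit on a two-arm graph, using a shallow head that supervises the first layer directly. Our objective has no such head.

**Training dynamics of attention.** Nichani et al. (2024) and Chen et al. (2024) prove induction-head formation under staged training. Ma & Sojoudi (2026) analyze the training of the second layer of a graph-search model. Jeon et al. (2026) study reversal in one-layer MDMs. Here both layers move simultaneously under four coupled losses.

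**Softmax gradient flows.** Deriving a $1/t$ rate from a lower bound on the probability of the best action follows Mei et al. (2020). Our argument that an action keeps receiving attention is in the spirit of Mei et al. (2024). We need versions for nested choices with changing costs and shared logits. For the late phase, we adapt the normalized-margin argument of Lyu & Li (2020). We also use the observation of Kranz et al. (2025) that definable losses have a threshold below which gradient flow reaches the infimum.

## 2 Problem Formulation

### 2.1 Notation

Norms and gradients are Euclidean in the matrix entries, and softmax acts on rows. We write $\mathbf e_j$ for a basis vector. Positive constants $c,C$ may change between lines. They may depend on the graph, the output scale and the background $\bar\theta$ of Section 3.1, but never on $\lambda$, $t$ or $\rho$.

### 2.2 Star-Graph Task

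Fix $R\ge2$ and $L\ge3$. The graph has a root $u$ and $R$ directed arms with $L-1$ edges each. It has $m=R(L-1)\ge4$ edges and $K=m+1$ nodes. Let $v^\star$ be the endpoint of the target arm and $y_1$ its predecessor. A clean sequence has length $T=2m+4$ and reads
$$[\text{edge list}\mid u,v^\star\mid y_1,v^\star].$$
The node labels, the edge order and the target arm are uniformly random.

Edge slot $n\in\{1,\dots,m\}$ occupies a source position $s_n$ and a destination position $d_n$. The last four positions are $q_s,q_t,a_1,a_2$. The edge $(y_1,v^\star)$ occupies $(s^\star,d^\star)$.

There are four prediction problems $e$. In $i|\varnothing$, both answers are masked and $a_i$ is predicted. In $1|2$ and $2|1$, the other answer is revealed. We call $1|\varnothing$ and $1|2$ the *predecessor problems*, and the other two the *endpoint problems*.

### 2.3 Two-Layer Masked Diffusion Model

Let $Z\in\mathbb R^{T\times(K+1)}$ be the one-hot matrix of the masked input $x$, with the mask as the last token. The parameters are $\theta=(W_c^{(1)},W_p^{(1)},W_c^{(2)},W_p^{(2)})$, and
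$$S^{(1)}=\operatorname{softmax}\big(ZW_c^{(1)}Z^\top+W_p^{(1)}\big),\qquad S^{(2)}=\operatorname{softmax}\big(S^{(1)}(ZW_c^{(2)}Z^\top+W_p^{(2)})\big).\tag{1}$$
Put $Q=S^{(2)}S^{(1)}$. The output at $a_i$ is the probability vector $h=(QZ)_{a_i,:}$. For a fixed $\alpha>0$, its loss with target $y$ is
$$F_y(h)=\log\sum_{v\text{ node}}e^{\alpha h_v}-\alpha h_y.\tag{2}$$
Let $\ell_{\min}=F_y(\mathbf e_y)$, and let $R_e$ be the expectation of $F_y-\ell_{\min}$ in problem $e$. Write $R_P=R_{1|\varnothing}+R_{1|2}$ and $R_E=R_{2|\varnothing}+R_{2|1}$. The joint excess risk is $\mathcal R=(R_P+R_E)/4$.

A *path* $(k,j)$ has weight $P_{kj}=S^{(2)}_{a_i,k}S^{(1)}_{k,j}$. The path, and the key $j$, are *wrong* if $x_j\ne y$. The *impurity* $\varepsilon_e=1-h_y$ is the total weight of wrong paths. The two route masses, both evaluated on the both-masked input, are
$$r=S^{(2)}_{a_1,d^\star}S^{(1)}_{d^\star,s^\star}\qquad\text{and}\qquad Q_{a_2,q_t}.$$

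### 2.4 Symmetry and Token Costs

Let $\Theta_{\rm lab}$ be the subspace of parameters invariant under node relabeling. In this subspace, a content score depends only on which of its two tokens are masks and on whether they are equal. Let $\Theta_{\rm sym}\subset\Theta_{\rm lab}$ consist of the parameters that are also invariant under permutations of the edge slots.

Both groups act orthogonally and preserve each $R_e$, and together they act transitively on clean sequences ([A26], Proposition A.3 and Lemma A.4). Gradient flow therefore preserves both subspaces, also when an invariant set of entries is frozen. On $\Theta_{\rm sym}$, losses, impurities and route masses do not depend on the clean sequence. Define
$$C_1=\frac{\alpha(K-1)}{e^\alpha+K-1},\qquad C_3=\frac{4R}{(R-1)C_1}.\tag{3}$$
The next lemma restates Lemma B.1 of [A26] in terms of costs.

**Lemma 2.1 (Token costs).** *The cost $\gamma(v)=\partial_vF_y(h)-\partial_yF_y(h)$ lies in $[C_1,2\alpha]$ for every token $v\neq y$, and*
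$$C_1(1-h_y)\le F_y(h)-\ell_{\min}\le\sum_vh_v\gamma(v)\le2\alpha(1-h_y).$$
*In particular, $C_1\sum_e\varepsilon_e\le4\mathcal R$ on $\Theta_{\rm sym}$.*

## 3 Joint Learning of the Reverse Circuit

### 3.1 Initial States and Training Protocols

A *background* is any $\bar\theta\in\Theta_{\rm sym}$ with zero content blocks. Let $V_c$ have zero positional blocks and content blocks
$$W_c^{(1)}=-\begin{pmatrix}I_K&\mathbf 1\\0&1\end{pmatrix},\qquad W_c^{(2)}=\begin{pmatrix}I_K&0\\0&0\end{pmatrix}.$$
Then $\lambda V_c$ is the content choice (10) of [A26] with $a=b=\lambda$. We omit its row centering, which affects neither attention nor gradients.

We run gradient flow on $\mathcal R$ from $\theta(0)=\bar\theta+\lambda V$ under one of two protocols. Each protocol comes with a *query vector* $\mathbf q^e\in\mathbb R^T$ for every problem.

**Fixed queries (FQ).** Take $V=V_c$. Freeze rows $a_1,a_2$ of $W_p^{(1)}$ and the mask row of $W_c^{(1)}$, and train all other entries of the four blocks. If $e$ predicts $a_i$, let $\mathbf q^e$ be the softmax of row $a_i$ of $\bar W_p^{(1)}$ over the unmasked positions.

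**Fully joint (FJ).** Obtain $V$ from $V_c$ by setting $W_p^{(1)}[a_1,q_t]=W_p^{(1)}[a_2,q_s]=1$, and train every entry. Let $\mathbf q^e=\mathbf e_{q_t}$ in the predecessor problems and $\mathbf q^e=\mathbf e_{q_s}$ in the endpoint problems.

**Definition 3.1 (Separated queries).** The queries are *separated* if $Z^\top\mathbf q^e$ has its unique maximum at $v^\star$ in the predecessor problems and at $u$ in the endpoint problems.

Under FJ this holds for every background. Under FQ, the condition on $a_1$ is weaker than the query readiness of [A26], which requires endpoint mass above $1/2$. The condition on $a_2$ is new and takes the place of endpoint readiness and preservation. For $R\ge3$ it holds for a zero row, because the root occurs $R+1$ times and every other node at most three times.

### 3.2 From Saturated Content to Vanishing Risk

Let $\mathcal A$ be the set of $\theta\in\Theta_{\rm lab}$ whose frozen entries, if any, agree with those of $\bar\theta$. For $\theta\in\mathcal A$, define the *saturated model* by the following rules.

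- In Layer 1, row $k$ is the softmax of $W_p^{(1)}[k,:]$ over the unmasked positions $j$ with $x_j\ne x_k$. Under FJ, rows $a_1$ and $a_2$ are instead $\mathbf e_{q_t}$ and $\mathbf e_{q_s}$.
- In Layer 2, the supervised row is the softmax of $(\mathbf q^e)^\top W_p^{(2)}$ over the positions holding $v^\star$ in a predecessor problem, or holding $u$ in an endpoint problem.

For separated queries, this is the limit of (1) at $\theta+\lambda V$ as $\lambda\to\infty$. Let $\mathcal R_\infty$ be its excess risk, and let $\theta_\infty(t)$ be its gradient flow on $\mathcal A$ started at $\bar\theta$.

**Lemma 3.2 (Convergence of the saturated flow).** *For every background and all $t\ge0$,*
$$\frac c{1+t}\le\mathcal R_\infty(\theta_\infty(t))\le\frac C{1+t},\qquad\|\theta_\infty(t)\|\le C\log(2+t).$$

**Lemma 3.3 (Tracking at finite scale).** *Suppose the queries are separated. For all large $\lambda$ and all $t\le e^{c\lambda}$, we have $\|\theta(t)-\lambda V-\theta_\infty(t)\|\le e^{-c\lambda}$. On this interval, the path weights of the two flows differ by at most $e^{-c\lambda}$, and their risks differ by at most a factor of two.*

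Tracking does not control later times, when the learned weights may outgrow the initialization. The next lemma covers them.

**Lemma 3.4 (Low risk cannot stall).**

*(a) Under FQ with $\lambda\ge0$, let $\vartheta$ be the vector of trainable entries. Let $B$ bound the frozen positional entries in absolute value, and put $\rho_1=C_1/(4T^2e^{2B})$. If $\mathcal R(t_1)<\rho_1$, then for all $t\ge t_1$,*
$$\frac1{\mathcal R(t)}\ge\frac1{\mathcal R(t_1)}+\left(\frac{\log(\rho_1/\mathcal R(t_1))}{\|\vartheta(t_1)\|}\right)^2(t-t_1).$$

*(b) There is $\rho_2=\rho_2(R,L,\alpha)>0$ such that every gradient flow on all entries, symmetric or not, that reaches $\mathcal R<\rho_2$ satisfies $\mathcal R(t)\to0$.*

### 3.3 Circuit Certification along the Trajectory

**Proposition 3.5 (Nearly optimal certificate).** *At every $\theta\in\Theta_{\rm sym}$, every both-masked input satisfies*
$$r\ge1-C_3\mathcal R,\qquad Q_{a_2,q_t}+S^{(2)}_{a_2,q_t}S^{(1)}_{q_t,d^\star}\ge1-C_3\mathcal R.\tag{4}$$
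*If the Layer-1 content score of equal nodes is at most that of distinct nodes, then $Q_{a_2,q_t}\ge1-C_3\mathcal R$. The first inequality in (4) fails for some $\theta$ if $C_3$ is replaced by any constant below $4/C_1$.*

The sign condition holds on the staged trajectory of [A26]. The proposition therefore improves the constant in its Theorem 3.5 by a factor of at least $2(L-2)$, under that theorem's own hypotheses. Combined with the three lemmas, it gives our main result. Write $t_\rho=\inf\{t\ge0:\mathcal R(t)\le\rho\}$.

**Theorem 3.6 (Global reverse-circuit formation).** *Fix $R\ge2$, $L\ge3$, $\alpha>0$ and any background. Use FJ, or use FQ with separated queries. There are $\lambda_0,c,C>0$ such that the following hold for all $\lambda\ge\lambda_0$.*

1. *$\mathcal R(t)\to0$. Moreover,*
$$\frac c{1+t}\le\mathcal R(t)\le\frac C{1+t}$$
*for all $t\ge0$ under FQ, and for all $t\le e^{c\lambda}$ under FJ.*
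2. *The bounds (4) hold for all $t\ge0$. In particular, $r(t)\to1$.*
3. *If $\rho\in(0,1]$ and $\lambda\ge C\log(2/\rho)$, then $c/\rho-1\le t_\rho\le C/\rho$. At time $t_\rho$, every both-masked input satisfies*
$$S^{(2)}_{a_1,d^\star}S^{(1)}_{d^\star,s^\star}\ge1-C_3\rho,\qquad Q_{a_2,q_t}\ge1-C_3\rho.$$
4. *Under FJ, $\mathcal R(t)\to0$ also holds from every initial state in a neighborhood of $\bar\theta+\lambda V$ in the full parameter space.*

**Remark 3.7 (Comparison with the staged theorem).** In [A26], the stage starts at a time $t_0$, and its condition (16) forces $\rho>R_P(t_0)/4$. Its Lemmas B.1 and B.5 then give
$$C_2\rho>\frac{4(L-2)}{C_1}R_P(t_0)\ge4(L-2)\,\varepsilon_{1|\varnothing}(t_0)\ge1-r(t_0).$$
Thus the certified bound $1-C_2\rho$ is below $r(t_0)$. In Theorem 3.6, $r(0)$ can be arbitrarily small and $r(t)\to1$.

### 3.4 Two Explicit Initializations

The background required by FQ can itself be learned from zero.

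**Corollary 3.8 (Two stages from zero weights).** *Let $R\ge3$. Starting at $\theta=0$, run gradient flow on $R_E$ over row $a_1$ of $W_p^{(1)}$ until $S^{(1)}_{a_1,q_t}=1/2$. This takes time at most $4T^2/C_1$. Then add $\lambda V_c$ and train under FQ. For large $\lambda$, both route masses start the second stage below $1/m$, and parts 1–3 of Theorem 3.6 hold.*

The constants in Theorem 3.6 depend on the background, partly because the keys $q_t$ and $a_2$ compete with $d^\star$ in Layer 2. A logarithmic bias against these keys gives a sharp dependence on the graph size. A similar bias appears in the circuit construction of Huang et al. (2026). Below, $C_\alpha$ depends only on $\alpha$.

**Proposition 3.9 (Quadratic training time).** *Use FJ with a background that is zero except for $\bar W_p^{(2)}[q_t,q_t]=\bar W_p^{(2)}[q_t,a_2]=-g$, where $g\ge2\log m+C_\alpha$. For $0<\rho<\min\{1,C_1/16\}$ and all sufficiently large $\lambda$,*
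$$\frac{m^2}{2\alpha}\le t_\rho\le C_\alpha\frac{m\,(m+\log(1/\rho))}{\rho}.$$

## 4 From Circuit Formation to Decoding

A greedy decoder selects a masked answer, commits its most probable token, and then predicts the other answer. The position may be selected by any rule, including top probability and top margin.

### 4.1 Order Independence

**Corollary 4.1 (All orders become and remain correct).** *In the setting of Theorem 3.6, there is a time $t_{\rm dec}$, independent of $\lambda$, such that for all large $\lambda$ every greedy decoder has accuracy one at all $t\ge t_{\rm dec}$. The top-probability gap and the top-margin gap between the two answers tend to zero.*

This is the conclusion of Theorem 4.4 of [A26], whose vanishing-risk hypothesis is now proved for these flows.

### 4.2 Circuit Formation without a Reveal Gain

Let $r'$ be the predecessor-route mass when the endpoint is revealed. Theorem 4.2 of [A26] obtains a window in which only reverse decoding succeeds. Its hypotheses imply $r'>r$ at the first time when $y_1$ becomes a most probable token in problem $1|\varnothing$. Circuit formation does not imply this inequality.

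**Proposition 4.2.** *Under FJ, for every background and all large $\lambda$, we have $r'(t)<r(t)$ throughout $[0,t_{\rm dec}]$.*

## 5 Conclusion

From the initializations studied here, the joint masked objective learns both routes and drives the excess risk to zero. No assumption on the trajectory is needed.

Three limitations remain. First, the content initialization is set by hand, as in [A26], and FJ also sets two query entries. Convergence of the unmodified joint flow from $\theta=0$ is still open, although Lemma 3.4(b) reduces it to reaching one positive risk level. Second, under FJ we prove the rate only up to time $e^{c\lambda}$. Third, the threshold $\lambda_0$ is not explicit.

## References

Anonymous. How learning dynamics shape decoding in masked diffusion models. Under review at ICLR 2027, 2026. [A26]

G. Bachmann and V. Nagarajan. The pitfalls of next-token prediction. In *ICML*, 2024.

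S. Chen, H. Sheen, T. Wang, and Z. Yang. Unveiling induction heads: Provable training dynamics and feature learning in transformers. In *NeurIPS*, 2024.

D. D'Acunto. Valeurs critiques asymptotiques d'une fonction définissable dans une structure o-minimale. *Ann. Polon. Math.*, 2000.

J. Huang, Z. Zhou, R. Xia, B. Mirzasoleiman, W. Su, and W. Huang. How transformers learn to plan via multi-token prediction. In *COLM*, 2026.

M. Jeon, S. Shin, B. Kim, K. Lee, and A. No. A theoretical analysis of why masked diffusion models mitigate the reversal curse. arXiv:2602.02133, 2026.

J. Kranz, D. Gallon, S. Dereich, and A. Jentzen. SAD neural networks: Divergent gradient flows and asymptotic optimality via o-minimal structures. In *NeurIPS*, 2025.

K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. In *ICLR*, 2020.

X. Ma and S. Sojoudi. Transformers provably learn graph search: Training dynamics and the exponential power of depth. arXiv:2611.13594, 2026.

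J. Mei, C. Xiao, C. Szepesvári, and D. Schuurmans. On the global convergence rates of softmax policy gradient methods. In *ICML*, 2020.

J. Mei et al. Small steps no more: Global convergence of stochastic gradient bandits for arbitrary learning rates. In *NeurIPS*, 2024.

E. Nichani, A. Damian, and J. D. Lee. How transformers learn causal structure with gradient descent. In *ICML*, 2024.

I. Trainin, S. Ravfogel, O. Abend, and A. Feder. Discrete diffusion models exploit asymmetry to solve lookahead planning tasks. arXiv:2602.19980, 2026.

Y. Wang et al. On the trainability of masked diffusion language models via blockwise locality. arXiv:2604.24832, 2026.

A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 1996.

## A Proofs for Section 2

*Proof of Lemma 2.1.* Let $p$ be the softmax of $\alpha h$ over the nodes, with $p_{\rm mask}=0$. For $v\ne y$ we have $\gamma(v)=\alpha(1-p_y+p_v)$. Since $p_y\le e^\alpha/(e^\alpha+K-1)$, this lies in $[C_1,2\alpha]$ at every probability vector $h$. Integration from $\mathbf e_y$ to $h$ gives the lower bound. Convexity gives
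$$F_y(h)-F_y(\mathbf e_y)\le\langle\nabla F_y(h),h-\mathbf e_y\rangle=\sum_vh_v\gamma(v).$$
Summing the lower bound over the four problems proves the last claim. ∎

Path weights sum to one, so every variation of the loss has the form
$$dF_y=\sum_{(k,j)\text{ wrong}}\gamma(x_j)\,dP_{kj}.\tag{5}$$

## B Proofs for Section 3

### B.1 One Attention Row with Changing Costs

Consider logits $w\in\mathbb R^T$ with a distinguished key $*$, and finitely many states $s$. State $s$ has a set $J_s\ni *$ of at least two available keys. Let $\pi^s$ be the softmax of $w$ over $J_s$, extended by zero.

Each state has a continuous weight $\kappa_s(t)>0$ and continuous costs, with $\gamma^s_*=0$ and $\gamma^s_j(t)\in[\gamma_-,\gamma_+]$ for $j\ne *$, where $\gamma_->0$. Put $\bar\gamma^s=\sum_j\pi^s_j\gamma^s_j$, and suppose
$$\dot w_j=\sum_s\kappa_s\pi^s_j(\bar\gamma^s-\gamma^s_j).\tag{6}$$

**Lemma B.1 (Row dynamics).**

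*(a) The logit $w_*$ is nondecreasing and the other logits are bounded above. Hence $\inf_t\pi_*^s(t)>0$.*

*(b) Either $\pi^s_*\to1$ for every $s$, or $\sum_s\int_0^\infty\kappa_s\,dt<\infty$.*

*(c) If $w_*(0)=\max_jw_j(0)$, then $w_*$ stays maximal. In every state, the log-odds of $*$ then increase at rate at least $\gamma_-\sum_s\kappa_s\pi^s_*(1-\pi^s_*)$.*

*Proof.* (a) We have $\dot w_*=\sum_s\kappa_s\pi_*^s\bar\gamma^s\ge0$. Define
$$\Psi=\sum_{j\ne *}\log(1+e^{w_j})+\frac{T\gamma_+}{\gamma_-}e^{-w_*}.$$
Fix a state, drop its index, and put $N=\sum_{j\in J}e^{w_j}$ and $b_j=e^{w_j}/(1+e^{w_j})$. The contribution of this state to $\dot\Psi$ is $\kappa$ times
$$\sum_{j\ne *}b_j\pi_j(\bar\gamma-\gamma_j)-\frac{T\gamma_+}{\gamma_-}\frac{\bar\gamma}{N}.\tag{7}$$
If $\bar\gamma\le\gamma_-$, every term is nonpositive. Otherwise, use
$$\sum_{j\ne *}\pi_j(\bar\gamma-\gamma_j)=-\pi_*\bar\gamma\le0,\qquad(1-b_j)\pi_j\le1/N.$$
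These show that the sum in (7) is at most $T\gamma_+/N$, so (7) is again nonpositive. Thus $\Psi$ is nonincreasing, and $w_j\le\Psi(0)$ for $j\ne *$.

(b) If $w_*\to\infty$, part (a) gives $\pi_*^s\to1$ for all $s$. Suppose instead that $w_*$ is bounded. By (a), $\dot w_*\ge c\sum_s\kappa_s(1-\pi^s_*)$, so this sum is integrable. Every $|\dot w_j|$ is at most $\gamma_+$ times the same sum, so $w$ converges. Each $1-\pi_*^s$ is then bounded away from zero, and each $\kappa_s$ is integrable.

(c) Whenever $w_*\ge w_j$,
$$\dot w_*-\dot w_j=\sum_s\kappa_s\big[(\pi_*^s-\pi_j^s)\bar\gamma^s+\pi_j^s\gamma_j^s\big]\ge\gamma_-\sum_s\kappa_s\pi_*^s(1-\pi_*^s)>0,$$
because both $\bar\gamma^s$ and $\gamma_j^s$ are at least $\gamma_-(1-\pi_*^s)$. Hence no gap becomes negative. The log-odds in state $s$ equal $-\log\sum_{j\in J_s\setminus\{*\}}e^{w_j-w_*}$, so they grow at least at this rate. ∎

### B.2 Convergence of the Saturated Flow

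*Proof of Lemma 3.2.* The saturated risk has the same symmetries as $\mathcal R$, so its flow stays in $\Theta_{\rm sym}$. It does not depend on the content weights, which therefore do not move.

Among the trainable entries, the endpoint problems involve only the source rows and row $q_s$ of $W_p^{(1)}$, and the corresponding columns of $W_p^{(2)}$. The predecessor problems involve only the destination rows and row $q_t$ of $W_p^{(1)}$, and the columns $d_n,q_t,a_2$ of $W_p^{(2)}$. The two systems are thus independent.

**Step 1: Layer-1 rows.** Consider an endpoint problem, and condition on the set of slots occupied by the $R$ root edges. This determines all attention weights that enter the output. The terminal edge is uniform over the other $m-R\ge2$ slots. Hence $q_t$ is always correct, and every other key is wrong with conditional probability at least $1/2$.

By (5), each source row and row $q_s$ therefore satisfies (6) with $*=q_t$ and
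$$\gamma_-=C_1/2,\qquad\gamma_+=2\alpha.$$
A state consists of a problem and a set of root slots for which the row holds $u$. Its costs are conditional expectations of token costs. Its weight is $1/4$ times the probability of the slot set times the Layer-2 attention on the row. Lemma B.1(a) shows that the attention of these rows on $q_t$ is bounded away from zero.

Now consider a predecessor problem, and condition on $d^\star=d_n$. Row $d_n$ has $2m$ available keys, namely $q_s$ and all other graph positions. The key $s_n$ is always correct. The other occurrence of $y_1$ is uniform over the remaining $m-1$ destinations. Thus row $d_n$ satisfies (6) with $*=s_n$ and the same $\gamma_\pm$. It has two states, with weights $S^{(2)}_{a_1,d^\star}/(4m)$. In both states its attention on $s_n$ is the same number $\nu$, and $\inf_t\nu>0$.

**Step 2: Layer-2 equations for the predecessor.** Index the problems $1|\varnothing$ and $1|2$ by $e=0,1$. Label the keys $d^\star,q_t,a_2$ by $\mathsf D,\mathsf Q,\mathsf A$. The key $\mathsf A$ is available only for $e=1$.

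Let $\omega_X^e$ and $\sigma_X^e$ be the Layer-2 logit and attention of key $X$, with $\sigma^0_{\mathsf A}=0$. Let $\gamma_X^e\in[0,2\alpha]$ be the mean token cost under the Layer-1 row at $X$. By symmetry, rows $q_t$ and $a_2$ are constant on the available keys of each graph role, so they give $y_1$ mass at most $1/(m-1)$. Therefore
$$\gamma^e_{\mathsf Q},\ \gamma^1_{\mathsf A}\ge C_1/2,\qquad\gamma^e_{\mathsf D}\le2\alpha(1-\nu).\tag{8}$$
Put
$$\phi_X^e=\tfrac14\sigma_X^e\sum_Y\sigma_Y^e(\gamma_Y^e-\gamma_X^e),\qquad G_{ef}=\langle\mathbf q^e,\mathbf q^f\rangle\ge0.$$
Then $\sum_X\phi_X^e=0$ and $|\phi^e_X|\le\frac\alpha2\sigma_X^e(1-\sigma_X^e)$. The flow gives
$$\dot\omega_X^e=\eta_X\sum_{f=0}^1G_{ef}\phi_X^f,\qquad\eta_{\mathsf D}=1/m,\quad\eta_{\mathsf Q}=\eta_{\mathsf A}=1.\tag{9}$$
The factor $1/m$ is the probability that a given slot holds the terminal edge.

**Step 3: The terminal destination keeps receiving attention.** Suppose that $\sigma^0_{\mathsf D}+\sigma^1_{\mathsf D}$ is integrable in time. Then
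$$\phi^0_{\mathsf D}=-\phi^0_{\mathsf Q}\qquad\text{and}\qquad\phi^1_{\mathsf D}=-(\phi^1_{\mathsf Q}+\phi^1_{\mathsf A})$$
are absolutely integrable. By (9), both $\omega^1_{\mathsf D}$ and $\omega^1_{\mathsf Q}+\omega^1_{\mathsf A}$ converge. Hence
$$\sigma^1_{\mathsf Q}\sigma^1_{\mathsf A}=e^{\omega^1_{\mathsf Q}+\omega^1_{\mathsf A}-2\omega^1_{\mathsf D}}(\sigma^1_{\mathsf D})^2\le C\sigma^1_{\mathsf D}.$$
It follows that $|\phi^1_{\mathsf A}|\le\frac\alpha2\sigma^1_{\mathsf A}(\sigma^1_{\mathsf Q}+\sigma^1_{\mathsf D})$ is integrable, and so is $|\phi^1_{\mathsf Q}|$. All logits therefore converge, and $\sigma^1_{\mathsf D}$ has a positive limit. This contradicts its integrability. Lemma B.1(b) now gives $\nu\to1$.

**Step 4: A uniform lower bound on that attention.** By (8), there is $t_1$ after which $\gamma^e_{\mathsf D}\le C_1/4$. From then on, $\phi^e_{\mathsf D}\ge0$ and $\phi^0_{\mathsf Q}\le0$. Thus each $\omega^e_{\mathsf D}$ is nondecreasing, and $\omega^1_{\mathsf Q}+\omega^1_{\mathsf A}$ is nonincreasing. Moreover,
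$$4\phi^1_{\mathsf Q}\le\sigma^1_{\mathsf Q}\sigma^1_{\mathsf D}\big(2\alpha e^{\omega^1_{\mathsf A}-\omega^1_{\mathsf D}}-C_1/4\big).$$
If $\omega^1_{\mathsf Q}$ exceeds a large constant, the two monotonicity properties make the right side negative, so $\dot\omega^1_{\mathsf Q}<0$. Hence $\omega^1_{\mathsf Q}$ is bounded above. Exchanging $\mathsf Q$ and $\mathsf A$ bounds $\omega^1_{\mathsf A}$ above. Finally, Cauchy–Schwarz gives
$$\frac d{dt}\Big(\omega^0_{\mathsf Q}-\frac{G_{01}}{G_{11}}\omega^1_{\mathsf Q}\Big)=\Big(G_{00}-\frac{G_{01}^2}{G_{11}}\Big)\phi^0_{\mathsf Q}\le0,$$
so $\omega^0_{\mathsf Q}$ is bounded above as well. Therefore $\inf_t\sigma^e_{\mathsf D}>0$ for $e=0,1$.

**Step 5: The upper bound.** Let $U$ be the parameter direction with entry $1$ at
$$W_p^{(1)}[d_n,s_n],\quad W_p^{(1)}[s_n,q_t],\quad W_p^{(1)}[q_s,q_t],\quad W_p^{(2)}[j,d_n]\qquad(\text{all }n,j),$$
and zero elsewhere. These entries are trainable in both protocols. For $t\ge t_1$,
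$$\begin{aligned}-\langle\nabla\mathcal R_\infty,U\rangle\ge{}&\frac{C_1}{16}\sum_{e=0}^1\sigma^e_{\mathsf D}\big[(1-\sigma^e_{\mathsf D})+\nu(1-\nu)\big]\\&+\frac{C_1}8\sum_{e\text{ endpoint}}\mathbb E\sum_kS^{(2)}_{a_2,k}S^{(1)}_{k,q_t}\big(1-S^{(1)}_{k,q_t}\big).\end{aligned}$$
By Steps 1 and 4, the right side is at least a constant times
$$\sum_{e=0}^1(1-\sigma^e_{\mathsf D}\nu)+\sum_{e\text{ endpoint}}(1-Q_{a_2,q_t})\ge\sum_e\varepsilon_e\ge\frac2\alpha\mathcal R_\infty.$$
Thus $\dot{\mathcal R}_\infty=-\|\nabla\mathcal R_\infty\|^2\le-c\mathcal R_\infty^2$ for $t\ge t_1$, which gives $\mathcal R_\infty\le C/(1+t)$.

**Step 6: The remaining bounds.** Each nonzero path weight is a product of two softmax entries whose logits are affine in $\theta$. Its first and second derivatives are therefore bounded by a constant times the weight itself. The output is $h=\mathbf e_y+\sum_{\rm wrong}P_{kj}(\mathbf e_{x_j}-\mathbf e_y)$, and $F_y$ has bounded derivatives on the simplex. With Lemma 2.1, this gives
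$$\|\nabla\mathcal R_\infty\|+\|\nabla^2\mathcal R_\infty\|\le C\mathcal R_\infty\quad\text{on }\mathcal A.\tag{10}$$
Hence $\dot{\mathcal R}_\infty\ge-C\mathcal R_\infty^2$ and $\|\dot\theta_\infty\|\le C/(1+t)$. Integrating both inequalities completes the proof. ∎

### B.3 Tracking at Finite Scale

*Proof of Lemma 3.3.* We first show that there is $c_0>0$ with the following property. If $\theta\in\mathcal A$ and $\lambda\ge C(1+\|\theta\|)$, then the path weights at $\theta+\lambda V$, and their gradients on $\mathcal A$, are within $e^{-c_0\lambda}$ of the saturated ones.

In Layer 1, $\lambda V$ lowers each discarded key by at least $\lambda$ relative to the retained keys. Content scores are constant on the retained keys, because $\theta\in\Theta_{\rm lab}$. The Layer-1 error and its gradient are thus at most $Ce^{C\|\theta\|-\lambda}$.

The supervised Layer-2 logit at key $k$ is then
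$$\lambda(Z^\top\mathbf q^e)_{x_k}+\big[(\mathbf q^e)^\top(ZW_c^{(2)}Z^\top+W_p^{(2)})\big]_k,$$
where the blocks are those of $\theta$, up to an error whose value and gradient are at most $C(1+\lambda+\|\theta\|)e^{C\|\theta\|-\lambda}$. The first term does not depend on $\theta$. By separation, it is maximal exactly on the retained keys, with a gap $\lambda\Delta$ for a fixed $\Delta>0$. The retained keys hold the same token, so their content terms cancel in the softmax. The discarded mass and its gradient are at most $Ce^{C\|\theta\|-\lambda\Delta}$. This proves the property, and it bounds the errors in the risk and its gradient by $Ce^{-c_0\lambda}$.

Put $D(t)=\|\theta(t)-\lambda V-\theta_\infty(t)\|$. By the norm bound in Lemma 3.2, the approximation applies while $D\le1$ and $t\le e^{c\lambda}$, provided $c$ is small and $\lambda$ is large. By (10), $\log\mathcal R_\infty$ is Lipschitz. Its Hessian bound therefore gives $\|\nabla^2\mathcal R_\infty\|\le C/(1+t)$ within distance one of $\theta_\infty(t)$. Hence, almost everywhere,
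$$\dot D\le\frac C{1+t}D+Ce^{-c_0\lambda},\qquad D(0)=0.$$
Grönwall's inequality gives $D(t)\le C(1+t)^{C+1}e^{-c_0\lambda}$.

Choose $c\le c_0/4$ small enough that this is at most $e^{-c_0\lambda/2}$ on $[0,e^{c\lambda}]$. Then $D$ does not reach one on this interval. The path weights and risks differ by at most $Ce^{-c_0\lambda/2}$. For large $\lambda$, this is below both $e^{-c\lambda}$ and half the lower bound on $\mathcal R_\infty$ in Lemma 3.2. ∎

### B.4 The Late Phase

*Proof of Lemma 3.4.* (a) Under FQ, the Layer-1 row at a masked position is constant. Every other Layer-1 logit is linear in $\vartheta$, up to a frozen offset of size at most $B$. The supervised Layer-2 logits are linear in $\vartheta$.

Let $\partial$ denote differentiation in the direction $\vartheta$. A softmax $\pi$ with linear logits and offsets bounded by $B$ satisfies
$$\partial\log\pi_j\le\log\pi_j-\sum_i\pi_i\log\pi_i+2B\le\log\pi_j+\log T+2B.$$
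Consider a wrong path $(k,j)$ in problem $e$. If $k$ is unmasked, then $P_{kj}\le\varepsilon_e$ gives
$$\partial\log P_{kj}\le\log\big(T^2e^{2B}\varepsilon_e\big).\tag{11}$$
If $k$ is masked, its row puts mass at least $e^{-2B}/T$ on the wrong key $q_s$. Hence $S^{(2)}_{a_i,k}\le Te^{2B}\varepsilon_e$. Only the Layer-2 factor varies in this case, so (11) holds again.

Put $\Lambda=\log(\rho_1/\mathcal R)$, which is positive for $t\ge t_1$. By Lemma 2.1, the right side of (11) is at most $-\Lambda$. Equation (5) and Lemma 2.1 then give $\langle\nabla\mathcal R,\vartheta\rangle\le-\Lambda\mathcal R$. In particular, $\vartheta\neq0$ and $\|\nabla\mathcal R\|\ge\Lambda\mathcal R/\|\vartheta\|$. Therefore
$$\frac d{dt}\log\Lambda=\frac{\|\nabla\mathcal R\|^2}{\Lambda\mathcal R}\ge\frac{\|\nabla\mathcal R\|}{\|\vartheta\|}\ge\frac d{dt}\log\|\vartheta\|.$$
So $\Lambda/\|\vartheta\|$ is nondecreasing. Integrating $\frac d{dt}\mathcal R^{-1}=\|\nabla\mathcal R\|^2/\mathcal R^2\ge(\Lambda/\|\vartheta\|)^2$ proves (a).

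(b) We follow Kranz et al. (2025) and use two published theorems. The real exponential field is o-minimal (Wilkie, 1996). A $C^1$ function $f:\mathbb R^d\to\mathbb R$ definable in an o-minimal structure has finitely many generalized critical values (D'Acunto, 2000). These are the finite limits of $f(\theta_n)$ along sequences with $(1+\|\theta_n\|)\|\nabla f(\theta_n)\|\to0$.

The function $\mathcal R$ is smooth and is built from finitely many arithmetic operations, exponentials and logarithms. Both theorems apply, so some interval $(0,\rho_2)$ contains no generalized critical value.

Along any gradient flow, $\int_0^\infty\|\nabla\mathcal R\|^2dt\le\mathcal R(0)$. Hence
$$\|\theta(t)\|\le\|\theta(0)\|+\sqrt{t\,\mathcal R(0)},\qquad\liminf_{t\to\infty}t\|\nabla\mathcal R\|^2=0.$$
The limit of the nonincreasing function $\mathcal R(t)$ is thus a generalized critical value. If it is below $\rho_2$, it is zero. ∎

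### B.5 The Certificate and the Main Theorem

*Proof of Proposition 3.5.* Use the both-masked input, and write $\varepsilon_i=\varepsilon_{i|\varnothing}$. Let $\mathcal T$ be the set of the $R$ terminal destination positions.

For a non-target arm, let $\tau$ exchange its edge slots with those of the target arm, depth by depth. Positional scores are invariant under $\tau$. Token equality between two positions is also invariant, except for pairs consisting of $q_t$ and a position in $\mathcal T$. Thus $S^{(1)}_{\tau k,\tau j}=S^{(1)}_{k,j}$ if $k\notin\mathcal T\cup\{q_t\}$, and also if $k=q_t$ and $j\notin\mathcal T$.

In particular, the answer rows of Layer 1 are invariant. This gives $S^{(2)}_{a_i,\tau k}=S^{(2)}_{a_i,k}$ for $k\notin\mathcal T$. Hence
$$P_{\tau k,\tau j}=P_{kj}\quad\text{for }k\notin\mathcal T,\text{ unless }k=q_t\text{ and }j\in\mathcal T.\tag{12}$$
The token of a row in $\mathcal T$ occurs at no other graph position. Such a row therefore gives equal weight to its $m-1$ unpaired sources, and equal weight to the $m-1$ other destinations.

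*Predecessor route.* Neither occurrence of $y_1$ lies in $\mathcal T$. By (12), the rows outside $\mathcal T$ deliver equal mass to the $R$ distinct predecessors of the terminal nodes. So $y_1$ receives at most a fraction $1/R$ of their mass. Among paths through $\mathcal T$ other than $(d^\star,s^\star)$, it receives at most a fraction $1/(m-1)\le1/R$. Thus $1-\varepsilon_1\le r+(1-r)/R$, that is,
$$1-r\le\tfrac R{R-1}\varepsilon_1.\tag{13}$$

*Endpoint route.* We have $1-\varepsilon_2=Q_{a_2,q_t}+\sum_kP_{k,d^\star}$. If $k\notin\mathcal T\cup\{q_t\}$, then (12) gives $R-1$ wrong paths with the same weight as $(k,d^\star)$. If $k\in\mathcal T\setminus\{d^\star\}$, then row $k$ itself has $m-2\ge R-1$ such wrong paths. All these wrong paths are distinct, so
$$\sum_{k\ne q_t,d^\star}P_{k,d^\star}\le\frac{\varepsilon_2}{R-1}.\tag{14}$$
Also, $P_{d^\star,d^\star}\le1-S^{(1)}_{d^\star,s^\star}\le1-r$. With (13), this gives
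$$1-Q_{a_2,q_t}-P_{q_t,d^\star}\le\tfrac R{R-1}(\varepsilon_1+\varepsilon_2).$$
Lemma 2.1 now proves (4).

Under the sign condition, row $q_t$ gives each of the other $R-1$ terminal destinations at least the weight of $d^\star$. These wrong paths have not been used above. The term $k=q_t$ can therefore be included in (14), which proves the bound on $Q_{a_2,q_t}$ alone.

*Optimality.* Fix $\delta\in(0,1)$. Take $W_c^{(2)}=-W_c^{(1)}=\lambda\operatorname{diag}(I_K,0)$. In $W_p^{(1)}$, put $\lambda$ at $(a_1,q_t)$, $(a_2,q_s)$, $(q_s,q_t)$ and every $(d_n,s_n)$, and put $\lambda+\log\frac\delta{1-\delta}$ at every $(d_n,a_2)$. In $W_p^{(2)}$, put $\lambda$ at $(q_s,q_s)$ and every $(q_t,d_n)$. Set all other entries to zero.

As $\lambda\to\infty$, the output in problem $1|\varnothing$ tends to $(1-\delta)\mathbf e_{y_1}+\delta\mathbf e_{\rm mask}$, and $r\to1-\delta$. The other three outputs tend to their targets. In problem $1|2$, this is because content suppresses the revealed key $a_2$. Therefore
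$$4\mathcal R\to\log\big(1+(K-1)e^{-\alpha(1-\delta)}\big)-\ell_{\min}=C_1\delta+O(\delta^2).$$
Letting $\delta\to0$ gives $(1-r)/\mathcal R\to4/C_1$. ∎

*Proof of Theorem 3.6.* Lemmas 3.2 and 3.3 give the two-sided rate up to $t_1=e^{c\lambda}$.

Under FJ, $\mathcal R(t_1)<\rho_2$ for large $\lambda$, so Lemma 3.4(b) gives $\mathcal R(t)\to0$. The strict inequality at time $t_1$ persists under small changes of the initial state, which proves part 4.

Under FQ, for large $\lambda$ we have $\log(\rho_1/\mathcal R(t_1))\ge c\lambda/2$ and $\|\vartheta(t_1)\|\le C\lambda$. Lemma 3.4(a) then extends the upper bound to all times, with a constant independent of $\lambda$. All logits that enter the output are affine in $\vartheta$, with coefficients bounded independently of $\lambda$. As in (10), this gives $\|\nabla\mathcal R\|\le C\mathcal R$, and the lower bound extends as well. This proves part 1.

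The flow stays in $\Theta_{\rm sym}$, so Proposition 3.5 gives part 2.

For part 3, the condition on $\lambda$, with a sufficiently large constant, places $t_\rho$ in $[0,t_1]$. Part 1 then gives the bounds on $t_\rho$. The content weights of $\theta_\infty$ are zero. By Lemma 3.3, the Layer-1 score of equal nodes is therefore below that of distinct nodes by at least $\lambda-2>0$. The sign condition of Proposition 3.5 holds, and both route bounds follow. ∎

### B.6 The Explicit Initializations

*Proof of Corollary 3.8.* During the first stage, Layer 2 is uniform and row $a_1$ does not depend on the input. Every key other than $q_t$ is correct with probability at most $1/m$. The row thus satisfies (6) with $*=q_t$, two states of weight $1/T$, and $\gamma_-=C_1/2$.

Write $\pi=S^{(1)}_{a_1,q_t}$. While $\pi\le1/2$, Lemma B.1(c) gives
$$\frac d{dt}\frac{1-\pi}\pi\le-\frac{C_1}T(1-\pi)^2\le-\frac{C_1}{4T}.$$
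These odds start at $T-1$, which proves the time bound.

The resulting state is a background. Its queries are separated, because $a_1$ gives $v^\star$ more than half its mass and row $a_2$ is zero. In the saturated model, the initial route masses satisfy $r\le1/(2m)$ and $Q_{a_2,q_t}=1/(2m-R+1)$. Both are below $1/m$. Lemma 3.3 and Theorem 3.6 complete the proof. ∎

*Proof of Proposition 3.9.* We analyze the saturated flow in the notation of Appendix B.2. Since $K\ge5$, we have $4\alpha/(e^\alpha+4)\le C_1\le\alpha$, so $C_1$ can be absorbed into constants depending on $\alpha$. All relevant Layer-1 logits start equal, so Lemma B.1(c) applies. Also, $G_{ef}=1$, and the two predecessor problems share their logits $\omega_X$.

*Lower bound.* Row $d_n$ has total state weight at most $1/(2m)$, and $\nu$ is its largest attention weight. Each of its logits therefore moves at speed at most $\alpha\nu/m$, so $\frac d{dt}\log\nu\le2\alpha\nu/m$. Since $\nu(0)=1/(2m)$, we get $\nu\le1/m$ for $t\le m^2/(2\alpha)$.

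For large $\lambda$, Lemma 3.3 gives $r\le2/m\le1/2$ on this interval. Proposition 3.5 then gives $\mathcal R\ge C_1/16>\rho$ there.

*Upper bound for the predecessor.* Put
$$\delta=\frac{C_1}{8\alpha},\qquad\rho'=\frac\rho{8\alpha},\qquad z=e^{\omega_{\mathsf Q}-\omega_{\mathsf D}}+e^{\omega_{\mathsf A}-\omega_{\mathsf D}}.$$
Then $1-\sigma^e_{\mathsf D}\le z$. Equation (9) gives $|\dot\omega_X|\le\alpha z$, and hence $\dot z\le2\alpha z^2$.

Let $\xi$ be the log-odds of $\nu$. The function $e^\xi+2\xi-e^{-\xi}$ has derivative $1/(\nu(1-\nu))$ in $\xi$. While $z\le\delta$, we have $\sigma^e_{\mathsf D}\ge1/2$, so Lemma B.1(c) gives
$$\frac d{dt}\big(e^\xi+2\xi-e^{-\xi}\big)\ge\frac{C_1}{8m}.\tag{15}$$
The initial value of this function is at least $-6m$. Thus $1-\nu\le\delta$ by a time $t_1\le C_\alpha m^2$, provided $z\le\delta$ until then. The condition on $g$ ensures this, because it gives $1/z(0)=e^g/2\ge1/\delta+2\alpha t_1$.

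When $z\le\delta$ and $1-\nu\le\delta$, the mean cost $\sum_Y\sigma^e_Y\gamma^e_Y$ is at most $C_1/2$. By (8) and (9), $\omega_{\mathsf Q}$ and $\omega_{\mathsf A}$ are then nonincreasing, and $\dot\omega_{\mathsf D}\ge C_1z/(64m)$. Both conditions therefore persist after $t_1$, and $\dot z\le-C_1z^2/(64m)$. Together with (15), this gives $z\le\rho'$ and $1-\nu\le\rho'$ for all $t\ge C_\alpha(m^2+m/\rho')$.

*Upper bound for the endpoint.* Fix an endpoint problem and one of the two row types, root sources or $q_s$. Let $\kappa$ be the total Layer-2 attention on that type. Let $\pi$ be the attention of such a row on $q_t$, and let $\xi$ now denote its log-odds.

This problem contributes total state weight at least $\kappa/(4m)$ to the row. Lemma B.1(c) gives
$$\frac d{dt}\big(\xi-e^{-\xi}\big)\ge\frac{C_1}{8m}\kappa(1-\pi).$$
Here $\xi$ is increasing and $\xi(0)\ge-\log T$. Whenever $\kappa(1-\pi)\ge\rho'$, we also have $\xi\le\log(1/\rho')$. The set of such times therefore has measure at most
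$$\frac{8m}{C_1\rho'}\big(T+\log T+\log(1/\rho')\big).$$

There are four pairs of a problem and a row type. Hence all four impurities are at most $2\rho'$ at some time below $C_\alpha m(m+\log(1/\rho))/\rho$. At that time $\mathcal R_\infty\le4\alpha\rho'=\rho/2$, and Lemma 3.3 gives $\mathcal R\le\rho$ for large $\lambda$. ∎

## C Proofs for Section 4

*Proof of Corollary 4.1.* By Theorem 3.6, there is $t_{\rm dec}$ with $\mathcal R(t_{\rm dec})<C_1/8$ for all large $\lambda$. The risk is nonincreasing, so Lemma 2.1 gives $\varepsilon_e<1/2$ for all four problems at every later time. Either first prediction is then uniquely correct. Committing it produces the input of the corresponding revealed problem, whose prediction is also uniquely correct.

As $\mathcal R\to0$, both outputs tend to their targets. Their predicted distributions therefore have the same limit up to relabeling, and both confidence gaps vanish. ∎

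*Proof of Proposition 4.2.* In the saturated FJ model, the two predecessor problems have the same Layer-2 logits and the same $\nu$. Revealing the endpoint adds the key $\mathsf A$. Thus
$$r'=\sigma^1_{\mathsf D}\nu<\sigma^0_{\mathsf D}\nu=r.$$
The difference has a positive minimum on $[0,t_{\rm dec}]$. Lemma 3.3 transfers the strict inequality to all large $\lambda$. ∎
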